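# On the Optimal Sample Complexity of Inverse Reinforcement Learning with Unvisited States

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) asks for a reward function under which a given policy is optimal. For $\beta$-strictly separable problems with $n$ states, $k$ actions and discount factor $\gamma$, the guarantee of Komanduru and Honorio requires every state to be reachable and to be sampled many times. This paper determines how far that guarantee can be improved when Bellman's optimality condition may fail on a set of starting states of probability $\varepsilon$. With no reachability assumption and for all large $n$, the optimal number of trajectories is, up to absolute constant factors,
$$\frac{n\log^2 k}{\varepsilon\,\beta\,(1-\gamma)\log n}.$$
This is sublinear in the number of states, polylogarithmic in the number of actions, and linear rather than quadratic in $1/\beta$. The paper also determines how much a reachability assumption helps. The upper bound comes from an L1-constrained formulation with polynomial losses. The lower bound holds for all adaptive learners and for trajectories of any length.

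## 1 Introduction

In inverse reinforcement learning the policy of an expert is known, and the task is to find a reward function that explains it. Ng and Russell [1] expressed this task as a system of linear inequalities whose coefficients depend on the transition probabilities. Komanduru and Honorio [2] treated the case where these probabilities are estimated from trajectories. They assumed a margin $\beta$, and that every state is reached in one step with probability at least $\alpha$. Their L1-regularized support vector machine then satisfies all the true inequalities after
$$O\!\left(\frac{n^2\log (nk)}{\alpha\beta^2(1-\gamma)^4}\right)$$
samples. The conference version of [2] reduces the factor $n^2$ for sparse transitions, but since $\alpha\le 1/n$ the bound is still at least of order $n\log n$. The same authors gave a lower bound of order $n\log n$ for exact optimality, with margins that shrink with $n$ [3]. Guarantees for learning all feasible rewards are quadratic in $n$ [4, 5], and for that task the quadratic dependence is necessary [4]. These results do not say whether a reward can be correct at states whose transitions were never observed.

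This paper shows that it can, and finds the cost. Trajectories start from an unknown distribution, and the reward must satisfy Bellman's condition strictly at a fresh starting state with probability $1-\varepsilon$. A pair of ensembles is constructed first, for which no reward is correct on both. An optimization problem is then formulated that estimates no row of a transition matrix. The resulting lower and upper bounds match up to absolute constants for all large $n$. With $\theta=\max\{1,n\alpha/\varepsilon\}$, the optimal number of trajectories is of order
$$M:=\frac{n\log^2(k\theta)}{\theta\,\varepsilon\,\beta\,(1-\gamma)\log n}.\tag{1.1}$$
To our knowledge, this is the first guarantee for strictly separable IRL with unknown transitions that uses $o(n)$ samples.

Several tools are borrowed. Rates of the form $n/\log n$ are known for estimating support sizes, by Valiant and Valiant [6] and Wu and Yang [7]. From [7] we take the use of Chebyshev polynomials in both bounds, moment matching for Poisson mixtures, and a reweighting that controls the mean. Signed weights on counts go back to Good and Toulmin [8]. Klivans and Servedio [9] used Chebyshev polynomials to combine several margin constraints. Cesa-Bianchi, Shalev-Shwartz and Shamir [10] estimated nonlinear losses from products of noisy copies of an example. The difficulty here is that the probability of a state and its margins are unknown together. Lemmas 3.2 and 4.2 address this, and they give the dependence on $\beta,\gamma,k,\alpha$ and $\varepsilon$ in (1.1).

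## 2 Preliminaries

An IRL problem consists of the following.

- $S$ is a set of $n$ states.
- $A=\{a_1,\dots,a_k\}$ is a set of $k\ge2$ actions. The expert always takes $a_1$.
- $P_a$ is the transition matrix of action $a$, with rows $P_a(i)$.
- $\gamma\in(0,1)$ is the discount factor.
- $\mu$ is a starting distribution with $\mu_i\ge\alpha$ for all $i$. It plays the role of the one-step distribution in [2]. Taking $\alpha=0$ removes the reachability assumption.

A reward is a vector $R\in\mathbb R^n$, and the expert's value function is $V=(I-\gamma P_{a_1})^{-1}R$. As in [2], write
$$F_{ai}^TR=(P_{a_1}(i)-P_a(i))(I-\gamma P_{a_1})^{-1}R .$$

**Definition 2.1 ($\beta$-Strict Separability [2]).** The problem is $\beta$-strictly separable if some $R^*$ with $\|R^*\|_1=1$ has $F_{ai}^TR^*\ge\beta$ for all $i$ and all $a\ne a_1$.

**Definition 2.2 ($\varepsilon$-Correctness).** A reward $R$ is $\varepsilon$-correct if
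$$\mu\{i:\ F_{ai}^TR\le0\text{ for some }a\ne a_1\}\le\varepsilon .$$

Ties count as errors, since otherwise every constant reward would be correct.

A learner knows $n,k,\gamma,\beta,\varepsilon,\alpha$, but not $P_a$ or $\mu$. Each trajectory begins at an independent draw from $\mu$. The learner chooses the actions and the stopping time, using everything it has seen so far. The *sample complexity* $m^*$ is the least number of trajectories with which some learner returns an $\varepsilon$-correct reward with probability at least $2/3$ on every $\beta$-strictly separable problem.

Throughout, $k,\gamma,\beta,\varepsilon$ and the product $n\alpha$ are fixed, and $o(1)$ refers to $n\to\infty$. Logarithms are natural unless a base is shown. Put
$$b=\beta(1-\gamma),\qquad x_{ai}(R)=(1-\gamma)F_{ai}^TR .$$
Each $(1-\gamma)P_a(i)(I-\gamma P_{a_1})^{-1}$ is a probability vector. Hence $|x_{ai}(R)|\le\max R-\min R\le\|R\|_1$, and $x_{ai}(R^*)\in[b,1]$.

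The Chebyshev polynomial of degree $r$ is $T_r$. It satisfies $T_r(1)=1$ and $T_r'(1)=r^2$. On $[-1,1]$ it satisfies $|T_r|\le1$, $|T_r'|\le r^2$ and $|T_r''|\le r^4/3$. We also use the following form of a classical inequality of Bernstein. (Proofs not given in the main text are in the Appendix.)

**Lemma 2.1.** *If a polynomial $p$ of degree at most $D$ has $|p|\le1$ on $[z_0,z_0+\Lambda]$, then $|p(z)|\le\exp\big(2D\sqrt{|z-z_0|/\Lambda}\big)$ for all $z\in\mathbb C$.*

## 3 Geometric construction of hard problems

In this section $\beta\le1/16$. There are five *core* states $s_+,s_-,s_0,c_1,c_2$. Under $a_1$, the state $s_+$ stays in place and the other four move to $s_0$. Every other action sends every core state to $s_-$.

The remaining states are *peripheral*. They are divided into sets $S_1,S_2$ whose sizes differ by at most one. A state $i\in S_l$ has a parameter $y_i=(y_{ia})_{a\ne a_1}\in[0,1]^{k-1}$ and transitions
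$$P_{a_1}(i)=\tfrac12(\delta_{s_+}+\delta_{c_l}),\qquad P_a(i)=\tfrac{1-y_{ia}}2(\delta_{s_+}+\delta_{c_{3-l}})+y_{ia}\,\delta_{s_-}.$$
No transition leads to a peripheral state. Call $i$ *critical* if $y_{ia}=0$ for some $a$.

**Lemma 3.1.** *Let $j\in\{1,2\}$.*

1. *If $y_{ia}\ge8b$ for all $i\in S_{3-j}$ and all $a\neq a_1$, the problem is $\beta$-strictly separable.*
2. *If $i\in S_j$ and $y_{ia}=0$, then $F_{ai}^TR=\frac12(R(c_j)-R(c_{3-j}))$ for every $R$.*

*Proof.* For $i\in S_l$,
$$F_{ai}^TR=\tfrac12\big(V(c_l)-V(c_{3-l})\big)+y_{ia}\big[\tfrac12V(s_+)+\tfrac12V(c_{3-l})-V(s_-)\big].\tag{3.1}$$
The states $c_1,c_2$ have the same transitions, so $V(c_1)-V(c_2)=R(c_1)-R(c_2)$. This proves part 2.

For part 1, let $R^*(s_+)=1-3\beta$, $R^*(c_j)=2\beta$, $R^*(s_-)=-\beta$, and let $R^*$ vanish elsewhere. Then $\|R^*\|_1=1$ and
$$V(s_+)\ge\frac\beta{2b},\qquad V(c_j)=2\beta,\qquad V(c_{3-j})=V(s_0)=0,\qquad V(s_-)=-\beta .$$
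The margins at core states are therefore at least $\beta$. The bracket in (3.1) is at least $\beta/(4b)$. The first term is $\beta$ on $S_j$. On $S_{3-j}$ it is $-\beta$, and there the second term is at least $2\beta$. ∎

Critical states in $S_1$ and in $S_2$ thus give opposite points $F_{ai}$, and a learner has to find out which set contains them. The next lemma hides this information by varying $y_i$ together with a weight $w_i$, to which $\mu_i$ will be proportional.

**Lemma 3.2.** *Let $\tau=\lceil\log(k\theta)/(8\sqrt b)\rceil$, let $d>\tau$ be an integer, and let $W=1+(20d/\tau)^2$. There are probability distributions $\Pi_0,\Pi_1$ of a pair $(w,y)\in[1,W]\times[0,1]^{k-1}$ with the following properties.*

1. *Under $\Pi_0$, every coordinate of $y$ is at least $8b$.*
2. *Under $\Pi_1$, some coordinate of $y$ is $0$ with probability at least $1/(51\theta)$.*
3. *Under both, $\mathbb E w\le5$.*
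4. *The two means of $w^jp(y)$ agree whenever $0\le j\le d$ and $p$ is a polynomial of total degree at most $j$.*

**Definition 3.1 (Ensemble $j$).** For $j\in\{1,2\}$, draw $(w_i,y_i)$ independently, from $\Pi_1$ for $i\in S_j$ and from $\Pi_0$ for $i\in S_{3-j}$. Give $s_0$ the weight $n/(200\theta\varepsilon)$ and the other core states the weight $1$. Let $\mu$ be proportional to the weights.

By Lemma 3.1, every problem in either ensemble is $\beta$-strictly separable.

## 4 Formulation of optimization problem

The formulation in [2] imposes a hard margin on an estimate of each $F_{ai}$. With $o(n)$ trajectories such estimates are not available. We use a polynomial loss instead, because its average over the states can still be estimated.

**Lemma 4.1.** *There is a polynomial $\varphi\ge0$ of degree $t$, with $2\le t\le12\log(k\theta)/\sqrt b$, such that $\varphi\ge1$ on $(-\infty,b/2]$ and $\varphi\le(k\theta)^{-2}$ on $[b,1]$.*

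More probable states will be assigned higher powers of $\varphi$. Let $L\ge1$ be the least integer with $2^{1-2^{L+1}}\le\varepsilon/100$, and let $r$ be a positive multiple of $2^L$. Put
$$t_\ell=2^\ell t\quad(0\le\ell\le L),\qquad D=3tr .$$

**Lemma 4.2.** *There are polynomials $g_0,\dots,g_L$ of degree at most $D$ with the following properties for $v\in(0,1]$.*

1. *$0\le g_\ell(v)\le1$, and $v^{t_\ell}$ divides $g_\ell$.*
2. *$g_\ell(v)\le 8\cdot4^\ell/(r^2v)$ for $\ell<L$.*
3. *$\sum_\ell g_\ell(v)\ge1/6$ if $v\ge4/r^2$.*

Given $m>0$, let $v_i=1-e^{-m\mu_i/D}$. The ideal objective is
$$\Phi(R)=\sum_i\mu_i\sum_{a\ne a_1}\sum_{\ell=0}^Lg_\ell(v_i)\,\varphi\big(x_{ai}(R)\big)^{2^\ell}.$$
It depends on the unknown $\mu$ and $P_a$, but it has an unbiased estimate, which we now construct.

Draw a $\mathrm{Poisson}(m)$ number of trajectories. The numbers $N_i$ of trajectories that start at $i$ are then independent $\mathrm{Poisson}(m\mu_i)$ variables. In each trajectory take a uniformly random first action $a'$. Then follow the expert for $j\ge0$ further steps with probability $(1-\gamma)\gamma^j$. Let $Y$ be the last state, with coordinate vector $e_Y$, and put
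$$Z_a=k\big(\mathbf 1[a'=a_1]-\mathbf 1[a'=a]\big)e_Y .$$
Given the starting state $i$, the mean of $Z_a^TR$ is $x_{ai}(R)$.

Write $\varphi(x)^{2^\ell}=\sum_jc_{\ell j}x^j$. From the trajectories that start at $i$, form $\lfloor N_i/t_\ell\rfloor$ disjoint blocks of size $t_\ell$. Let $U_{ia\ell}(R)$ be the average over these blocks of
$$\sum_{j=0}^{t_\ell}c_{\ell j}\prod_{p=1}^j\big(Z_a^{(p)}\big)^TR,$$
where $p$ indexes the trajectories in the block. If there is no block, put $U_{ia\ell}=0$. Given $N_i\ge t_\ell$, the mean of $U_{ia\ell}(R)$ is $\varphi(x_{ai}(R))^{2^\ell}$.

Next write $g_\ell(1-z)=\sum_{j=0}^Dq_{\ell j}z^j$. With $0^0=1$, define
$$h_\ell(0)=0,\qquad h_\ell(N)=\sum_{j=0}^Dq_{\ell j}\,N\Big(1-\frac jD\Big)^{N-1}\quad(N\ge1).$$
For $N\sim\mathrm{Poisson}(\lambda)$ we have $\mathbb E[Nz^{N-1}]=\lambda e^{-\lambda(1-z)}$, so
$$\mathbb E\,h_\ell(N)=\lambda\,g_\ell(1-e^{-\lambda/D}).\tag{4.1}$$
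The right side is $O(\lambda^{t_\ell+1})$ as $\lambda\to0$. Comparing power series shows that $h_\ell(N)=0$ for $N\le t_\ell$, so states without a block receive weight zero.

The proposed optimization problem is
$$\begin{aligned}&\underset{R}{\text{minimize}}&&\hat\Phi(R)=\frac1m\sum_i\sum_{a\ne a_1}\sum_{\ell=0}^Lh_\ell(N_i)\,U_{ia\ell}(R)\\&\text{subject to}&&\|R\|_1\le1 .\end{aligned}\tag{4.2}$$
By (4.1), $\mathbb E\hat\Phi(R)=\Phi(R)$.

## 5 Correctness and optimal sample complexity

We begin with a deterministic statement. Let
$$B(R)=\{i:\ F_{ai}^TR\le\beta/2\text{ for some }a\ne a_1\}.$$
If $\mu(B(R))\le\varepsilon$, then $R$ is $\varepsilon$-correct.

**Theorem 5.1.** *Let the problem be $\beta$-strictly separable and let $\hat R$ solve (4.2). Suppose that*
$$r^2\ge\frac{1000}\varepsilon,\qquad m\ge\frac{250\,nD}{\theta\varepsilon r^2},\qquad\sup_{\|R\|_1\le1}|\hat\Phi(R)-\Phi(R)|\le\frac\varepsilon{100}.$$
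*Then $\mu(B(\hat R))\le\varepsilon$.*

*Proof.* States with $\mu_i=0$ can be ignored. Since $1-e^{-z}\ge z/(1+z)$,
$$\frac1{r^2v_i}\le\frac1{r^2}+\frac D{r^2m\mu_i}\le\frac\varepsilon{1000}+\frac{\theta\varepsilon}{250\,n\mu_i}.\tag{5.1}$$
Hence $\zeta:=\sum_i\mu_i/(r^2v_i)\le\theta\varepsilon/200$.

Call $i$ *light* if $v_i<4/r^2$. If $\theta=1$, the light states have mass at most $4\zeta\le\varepsilon/50$. If $\theta>1$, then $n\mu_i\ge\theta\varepsilon$ for all $i$, and (5.1) shows that no state is light.

By Lemma 4.1 and $k\theta\ge2$,
$$\sum_{a\ne a_1}\varphi(x_{ai}(R^*))^{2^\ell}\le k(k\theta)^{-2^{\ell+1}}\le\theta^{-1}2^{1-2^{\ell+1}} .$$
Now use Lemma 4.2(2) for $\ell<L$, the bound $g_L\le1$, and $\sum_{\ell\geq 0}4^\ell2^{1-2^{\ell+1}}<2$. This gives
$$\Phi(R^*)\le\frac{16\zeta}\theta+\frac\varepsilon{100}\le\frac{9\varepsilon}{100}.$$
Since $\hat\Phi(\hat R)\le\hat\Phi(R^*)$, it follows that $\Phi(\hat R)\le11\varepsilon/100$.

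All terms of $\Phi$ are nonnegative. By Lemmas 4.1 and 4.2(3), each state in $B(\hat R)$ that is not light contributes at least $\mu_i/6$ to $\Phi(\hat R)$. Therefore $\mu(B(\hat R))\le66\varepsilon/100+\varepsilon/50<\varepsilon$. ∎

**Theorem 5.2.** *There is an absolute constant $C$ such that, for all large $n$, a learner using at most $CM$ trajectories returns $\hat R$ with $\mu(B(\hat R))\le\varepsilon$ with probability $1-o(1)$, uniformly over $\beta$-strictly separable problems. Each trajectory has expected length $1/(1-\gamma)$.*

*Proof.* Let $r$ be the largest multiple of $2^L$ with $D=3tr\le(\log n)/12$. Then $r=(1+o(1))(\log n)/(36t)$, so $r^2\ge1000/\varepsilon$ for large $n$. Take
$$m=\frac{250\,nD}{\theta\varepsilon r^2}=(27000+o(1))\frac{t^2n}{\theta\varepsilon\log n}.$$
By Lemma 4.1 this is at most an absolute multiple of $M$. The learner gives up if the Poisson number of trajectories exceeds $2m$, which has probability $o(1)$. Otherwise it solves (4.2).

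Theorem 6.1 below bounds the mean of $\sup|\hat\Phi-\Phi|$ by $C_1n^{1/4}\sqrt{D/m}=o(1)$. Markov's inequality and Theorem 5.1 complete the proof. ∎

The next theorem shows that no learner does better.

**Theorem 5.3.** *There is an absolute constant $c>0$ with the following property. Let $\beta\le1/16$ and $\max\{\varepsilon,n\alpha\}\le1/2000$. For every learner using at most $cM$ trajectories, there is a $\beta$-strictly separable problem with $\min_i\mu_i\ge\max\{\alpha,\varepsilon/n\}$ on which the output fails to be $\varepsilon$-correct with probability at least $1/2-o(1)$.*

*Proof.* Use the ensembles of Definition 3.1 with $d=\lceil2\log_2n\rceil$, so that $W=O(\log^2n)$.

*Step 1: a correct reward identifies the ensemble.* By Lemma 3.2 and Chebyshev's inequality, the following hold in Ensemble $j$ with probability $1-o(1)$. The set $S_j$ contains at least $n/(110\theta)$ critical states. The total weight is at most
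$$6n+\frac n{200\theta\varepsilon}\le\frac n{125\theta\varepsilon},$$
where we used $\theta\varepsilon\le1/2000$.

On this event every state has $\mu_i\ge125\theta\varepsilon/n\ge\max\{\alpha,\varepsilon/n\}$, and the critical states of $S_j$ have mass greater than $\varepsilon$. By Lemma 3.1(2), an $\varepsilon$-correct reward must then satisfy $R(c_j)>R(c_{3-j})$. It suffices to show that the probabilities of
$$E=\{\hat R(c_1)>\hat R(c_2)\}$$
under the two ensembles differ by $o(1)$. The two average failure probabilities, restricted to the event above, then sum to at least $1-o(1)$.

*Step 2: Poisson clocks.* Give each state $i$ an independent Poisson clock whose rate is its weight. The successive states whose clocks ring are independent draws from $\mu$, and we use them as the starting states. Put $u=d/(4eW)$. For large $n$ we have $\tau<d\le3\log n$, so
$$u\ge\frac{\tau^2}{1604\,e\,d}\ge c'\,\frac{\log^2(k\theta)}{b\log n}$$
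for an absolute constant $c'>0$.

The number of rings in $[0,u]$ is Poisson with mean at least $un/(200\theta\varepsilon)\ge c'M/200$. Take $c=c'/400$. Modify the learner so that it returns $0$ if it needs a ring after time $u$. This changes the probability of $E$ by $o(1)$.

*Step 3: one state at a time.* Fix a peripheral state $i$ and the parameters of all other states. As a function of $(w_i,y_i)=(w,y)$, the probability of $E$ for the modified learner is
$$f(w,y)=\sum_{N\ge0}e^{-uw}\frac{(uw)^N}{N!}\,p_N(y),\tag{5.2}$$
where $p_N(y)$ is the probability of $E$ given that clock $i$ rings $N$ times in $[0,u]$. Given $N$, the ringing times are uniform, so $p_N$ does not depend on $w$.

No transition enters $i$, so the learner makes at most $N$ transitions from $i$. Each has probabilities that are affine in $y$, whichever action is chosen. Summing over the possible sequences of actions and next states at $i$ shows that $p_N$ is a polynomial of total degree at most $N$. This remains true when the actions are chosen adaptively.

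By Theorem 6.2 below, changing the law of $(w_i,y_i)$ between $\Pi_0$ and $\Pi_1$ changes the probability of $E$ by at most $2^{1-d}$. Ensemble 1 becomes Ensemble 2 after fewer than $n$ such changes, and $n2^{1-d}\le2/n$. ∎

The two theorems give the main result.

**Corollary 5.1.** *There are absolute constants $c,C>0$ such that the following holds. Fix $k\ge2$, $\gamma\in(0,1)$, $\beta\in(0,1/16]$, $\varepsilon\in(0,1/2000]$ and $n\alpha\in[0,1/2000]$. Then $cM\le m^*\le CM$ for all sufficiently large $n$.*

Definition 2.2 concerns the Bellman inequalities of the expert's policy. One may instead ask that an agent who optimizes $\hat R$ actually takes the expert's action. The dependence on $n$ stays the same.

**Corollary 5.2.** *Under the conditions of Corollary 5.1, require instead that $a_1$ be the only optimal action for the reward $\hat R$ on a set of states of $\mu$-measure at least $1-\varepsilon$. The optimal number of trajectories is then $\Theta(n/\log n)$, with constants that depend on the fixed parameters.*

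## 6 Concentration inequalities

This section states the two probabilistic bounds used above. The first controls the objective uniformly over rewards. It contains no factor that depends on the dimension of $R$.

**Theorem 6.1.** *There is a constant $C_1$, depending only on $k$, $\varphi$ and $L$, such that*
$$\mathbb E\sup_{\|R\|_1\le1}|\hat\Phi(R)-\Phi(R)|\le C_1e^{3D}\sqrt{D/m}.$$

The second limits what can be learned from one peripheral state.

**Theorem 6.2.** *Let $\Pi_0,\Pi_1,d,W$ be as in Lemma 3.2, and let $u=d/(4eW)$. Let $f$ have the form (5.2), where $p_N$ has total degree at most $N$ and $0\le p_N\le1$ on $[0,1]^{k-1}$. Then $|\mathbb E_{\Pi_0}f-\mathbb E_{\Pi_1}f|\le2^{1-d}$.*

## 7 Discussion

Corollary 5.1 has two cases:
$$m^*\asymp\frac{n\log^2k}{\varepsilon\beta(1-\gamma)\log n}\quad\text{if }\alpha\le\frac\varepsilon n,\qquad\qquad m^*\asymp\frac{\log^2(kn\alpha/\varepsilon)}{\alpha\beta(1-\gamma)\log n}\quad\text{if }\alpha\ge\frac\varepsilon n .$$
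Reachability below $\varepsilon/n$ therefore gains at most a constant factor. Above that level the factor $1/\alpha$ of [2] is necessary. The factor $n^2$ disappears, $\log n$ moves to the denominator, and $1/\beta$ and $1/(1-\gamma)$ enter to the first power. The learner visits $o(n)$ states, so for nearly uniform $\mu$ almost all the states at which its reward is correct were never seen.

The result has four limitations.

- It concerns $\varepsilon>0$ and a fixed margin, so it does not contradict the lower bound of [3].
- It is asymptotic in $n$. The proofs need $n$ to be at least exponential in $\log(k\theta)/\sqrt b$.
- It counts trajectories. Counted in transitions, the upper and lower bounds differ by a factor of order $1/(1-\gamma)$.
- Problem (4.2) need not be convex, and no claim is made about running time.

The random weights in Section 3 are essential, as the following remark shows.

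**Remark 7.1.** If $\mu$ is known to be exactly uniform, then $O(n^{1-1/t_L})$ trajectories suffice, with a constant that depends on the fixed parameters. Thus $\alpha=1/n$ allows a polynomial saving in $n$, while $\alpha=1/(2000n)$ allows only a logarithmic one.

## 8 Concluding remarks

Strict separability lets a reward generalize to states whose transitions were never observed, and (1.1) is the optimal number of trajectories for doing so when $n$ is large. It remains open how the rate behaves when $1/\beta$ grows polynomially with $n$, and whether a convex formulation attains (1.1).

## A Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 2.1

Bernstein's inequality for ellipses [11, Chapter 4] states the following. A polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ has modulus at most $e^{D\eta}$ at $z'\in\mathbb C$, where $\eta\ge0$ and $\cosh\eta=(|z'-1|+|z'+1|)/2$.

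Apply this after the substitution $z'=1-2(z-z_0)/\Lambda$. Then
$$1+\eta^2/2\le\cosh\eta\le1+|z'-1|=1+2|z-z_0|/\Lambda ,$$
so $\eta\le2\sqrt{|z-z_0|/\Lambda}$. ∎

### A.2 Proof of Lemma 3.2

Write $\|\sigma\|$ for the total variation norm of a signed measure, and $\sigma^\pm$ for its positive and negative parts. We use the Hahn–Banach and Riesz theorems in the following form. If a linear functional on a space of polynomials is bounded by $K$ times the supremum norm on a compact interval, then it is integration against a signed measure on that interval of norm at most $K$.

*Step 1: extrapolation to zero.* Since $8b\le1/2$, Lemma 2.1 gives $|p(0)|\le e^{8j\sqrt b}\sup_{[8b,1]}|p|$ whenever $\deg p\le j$. Hence there is a signed measure $\omega_j$ on $[8b,1]$ with
$$\int p\,d\omega_j=p(0)\quad(\deg p\le j),\qquad\|\omega_j\|\le e^{8j\sqrt b}\le8^j .$$

*Step 2: moments up to order $\tau$.* The measure $\omega_\tau$ has total mass $1$. Therefore
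$$K:=\|\omega_\tau^+\|=1+\|\omega_\tau^-\|\le e^{8\tau\sqrt b}\le8k\theta .$$
The probability measures $\nu_0=\omega_\tau^+/K$ and $\nu_1=(\delta_0+\omega_\tau^-)/K$ have equal moments up to order $\tau$. Put
$$\Delta=\nu_1^{\otimes(k-1)}-\nu_0^{\otimes(k-1)}.$$
Then $\|\Delta\|\le2$, and $\Delta$ annihilates polynomials of total degree at most $\tau$. Under $\nu_1^{\otimes(k-1)}$, some coordinate is zero with probability at least
$$1-\exp\Big(-\frac{k-1}{8k\theta}\Big)\ge1-e^{-1/(16\theta)}\ge\frac1{17\theta}.\tag{A.1}$$

*Step 3: higher moments in $y$.* For $\tau<j\le d$, let $\Gamma_j$ be the image of $\Delta\otimes\omega_j$ under the map $(y,z)\mapsto y+z(\mathbf 1-y)$. It is supported on $[8b,1]^{k-1}$, and $\|\Gamma_j\|\le2\cdot8^j$. If $p$ has total degree at most $j$, then $p(y+z(\mathbf 1-y))$ has degree at most $j$ in $z$. Hence
$$\int p\,d\Gamma_j=\int p\,d\Delta .\tag{A.2}$$
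In particular, $\Gamma_j$ has total mass $0$.

*Step 4: isolating one power of $w$.* Suppose that $\deg p\le d$ and $|p|\le1$ on $[1,W]$. Lemma 2.1 gives $|p|\le e^\tau$ on the circle $|z|=99$. By Cauchy's estimate, the coefficient of $w^{j-1}$ in $p$ has modulus at most $e^\tau99^{1-j}$. So there is a signed measure $\sigma_j$ on $[1,W]$ with
$$\int w^{j'-1}d\sigma_j=\mathbf 1[j'=j]\quad(1\le j'\le d),\qquad\|\sigma_j\|\le e^\tau99^{1-j}.$$

*Step 5: the two distributions.* Define
$$\Xi=\sum_{j=\tau+1}^d(w^{-1}\sigma_j)\otimes\Gamma_j .$$
This measure is supported on $[1,W]\times[8b,1]^{k-1}$ and has total mass $0$. Moreover,
$$\|\Xi\|\le\int w\,d|\Xi|\le\sum_{j>\tau}2\cdot8^je^\tau99^{1-j}=\frac{16\,(8e/99)^\tau}{1-8/99}\le4 .\tag{A.3}$$
Thus $\xi:=\|\Xi^+\|=\|\Xi^-\|\le2$. Put
$$\Pi_0=\frac{\delta_1\otimes\nu_0^{\otimes(k-1)}+\Xi^+}{1+\xi},\qquad\Pi_1=\frac{\delta_1\otimes\nu_1^{\otimes(k-1)}+\Xi^-}{1+\xi}.$$
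Property 1 follows from the supports, property 2 from (A.1), and property 3 from (A.3).

For property 4, note that $(1+\xi)(\Pi_1-\Pi_0)=\delta_1\otimes\Delta-\Xi$. We must check that $\int w^jp\,d\Xi=\int p\,d\Delta$ when $\deg p\le j\le d$. For $j=0$, both sides vanish because both measures have mass $0$. For $1\le j\le\tau$, both vanish by Steps 2 and 4. For $j>\tau$, the left side equals $\int p\,d\Gamma_j$, and (A.2) applies. ∎

### A.3 Proof of Lemma 4.1

Let $s=\lceil\log_2(2k\theta)/\sqrt b\rceil$ and $t=2s$. Then $t\le8\log_2(k\theta)/\sqrt b\le12\log(k\theta)/\sqrt b$. Put
$$\varphi(x)=\left(\frac{T_s(1+b-x)}{T_s(1+b/2)}\right)^2 .$$
Since $T_s$ increases on $[1,\infty)$, we have $\varphi\ge1$ for $x\le b/2$.

For $z\ge1$ we have $T_s(z)\ge\frac12(z+\sqrt{z^2-1})^s$. Therefore
$$T_s(1+b/2)\ge\tfrac12(1+\sqrt b)^s\ge\tfrac12\,2^{s\sqrt b}\ge k\theta .$$
For $x\in[b,1]$ we have $|T_s(1+b-x)|\le1$, which gives the last claim. ∎

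### A.4 Proof of Lemma 4.2

For an integer $q\ge1$, the Fejér polynomial
$$K_q(v)=\frac{1-T_q(1-v)}{q^2v}$$
has degree $q-1$ and $K_q(0)=1$. The bounds on $T_q,T_q',T_q''$ and Taylor's theorem give, for $v\in(0,1]$,
$$0\le K_q(v)\le\min\Big\{1,\frac2{q^2v}\Big\},\qquad K_q(v)\ge1-\frac{q^2v}6 .$$
Let $r_\ell=r/2^\ell$ and
$$G_\ell=\sum_{j=t_\ell}^{2t_\ell}\binom{2t_\ell}j(1-K_{r_\ell})^jK_{r_\ell}^{2t_\ell-j}.$$
This is a binomial tail probability, so it lies in $[0,1]$, and it is at least $1/2$ when $K_{r_\ell}\le1/2$. It is divisible by $v^{t_\ell}$ and has degree at most $2t_\ell r_\ell=2tr$.

Put $g_\ell=G_\ell K_{r_{\ell+1}}$ for $\ell<L$, and $g_L=G_L$. The degree bound and properties 1 and 2 follow from the bounds above.

For property 3, let $\ell\le L$ be the largest index with $v\ge4/r_\ell^2$. Then $K_{r_\ell}(v)\le1/2$, so $G_\ell(v)\ge1/2$. If $\ell<L$, then also $v<4/r_{\ell+1}^2$, so $K_{r_{\ell+1}}(v)\ge1/3$. In both cases $g_\ell(v)\ge1/6$. ∎

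### A.5 Proof of Corollary 5.2

Let $V^*$ and $Q^*$ be the optimal value and action-value functions for $\hat R$.

For the lower bound, consider $i\in S_j$ with $y_{ia}=0$ in the construction of Section 3. Since $c_1,c_2$ have the same transitions,
$$Q^*(i,a_1)-Q^*(i,a)=\tfrac\gamma2\big(\hat R(c_j)-\hat R(c_{3-j})\big).$$
So the proof of Theorem 5.3 applies without change.

For the upper bound, put $H=1/(1-\gamma)$ and $\bar P=\frac1k\sum_aP_a$. Choose $J\ge1$ with $2kH^2\gamma^J/\beta\le\varepsilon/2$, and let
$$\mu'=\frac1{J+1}\sum_{j=0}^J\mu\bar P^j .$$
The learner can start from $\mu'$ by first taking a uniformly random number $j\in\{0,\dots,J\}$ of uniformly random actions. Apply Theorem 5.2 to $\mu'$, with $\alpha=0$ and an accuracy $\varepsilon'$ chosen below. With $O(n/\log n)$ trajectories and probability $1-o(1)$, the set $B=B(\hat R)$ satisfies $\mu'(B)\le\varepsilon'$.

Let $\pi$ be a deterministic optimal policy for $\hat R$, and let $V$ be the expert's value function. We have $(P_\pi-P_{a_1})V\le H\mathbf 1_B$ entrywise. Hence
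$$0\le V^*-V=\gamma(I-\gamma P_\pi)^{-1}(P_\pi-P_{a_1})V\le H\sum_{j\ge0}\gamma^jP_\pi^j\mathbf 1_B .$$
Suppose that $i\notin B$ and that some $a\ne a_1$ is optimal at $i$. Then
$$P_a(i)V^*\ge P_{a_1}(i)V^*\ge P_{a_1}(i)V>P_a(i)V+\beta/2 ,$$
so $k\bar P(i)(V^*-V)>\beta/2$.

Apply Markov's inequality and the entrywise bound $P_\pi\le k\bar P$. The states with an optimal action other than $a_1$ have $\mu$-measure at most
$$\mu(B)+\frac{2kH}\beta\Big(\sum_{j<J}k^j(\mu\bar P^{j+1})(B)+H\gamma^J\Big)\le(J+1)\Big(1+\frac{2Hk^J}\beta\Big)\varepsilon'+\frac\varepsilon2 .$$
This is at most $\varepsilon$ for some $\varepsilon'>0$ that does not depend on $n$. ∎

### A.6 Proof of Theorem 6.1

It is enough to treat one pair $(a,\ell)$ and then sum over the $(k-1)(L+1)$ pairs. Work in the Euclidean space $\bigoplus_{j=0}^{t_\ell}(\mathbb R^n)^{\otimes j}$. Assign to a block of trajectories and to a reward the vectors
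$$X=\big(c_{\ell j}\,Z_a^{(1)}\otimes\dots\otimes Z_a^{(j)}\big)_{j=0}^{t_\ell},\qquad\Psi(R)=\big(R^{\otimes j}\big)_{j=0}^{t_\ell}.$$
Then $\|X\|\le C_0:=\sum_j|c_{\ell j}|k^j$. Also $\|\Psi(R)\|\le\sqrt{t_\ell+1}$ when $\|R\|_1\le1$.

Let $\bar X_i$ be the average of $X$ over the blocks at state $i$, or $0$ if there is none. Then $U_{ia\ell}(R)=\langle\bar X_i,\Psi(R)\rangle$. The vectors
$$\chi_i=h_\ell(N_i)\bar X_i-\mathbb E\big[h_\ell(N_i)\bar X_i\big]$$
are independent and centered. By the Cauchy–Schwarz inequality, the pair $(a,\ell)$ contributes at most
$$\frac{\sqrt{t_\ell+1}}m\Big(\sum_i\mathbb E\|\chi_i\|^2\Big)^{1/2}\tag{A.4}$$
to the expected supremum.

Write $N=N_i$ and $\lambda=m\mu_i$. Whenever $h_\ell(N)\ne0$, there are at least $N/(2t_\ell)$ blocks. Given $N$, they are independent and their mean does not depend on $N$. Conditioning on $N$ gives
$$\mathbb E\|\chi_i\|^2\le C_0^2\Big(2t_\ell\,\mathbb E\Big[\frac{h_\ell(N)^2}{\max\{N,1\}}\Big]+\operatorname{Var}h_\ell(N)\Big).$$

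The polynomial $g_\ell(1-z)$ is bounded by $1$ on $[0,1]$. By Lemma 2.1 it is bounded by $e^{2D}$ on the unit circle, so
$$\sum_j|q_{\ell j}|\le(D+1)e^{2D}\le e^{3D}.$$
Thus $|h_\ell(N)|\le e^{3D}N$, and $\mathbb E[h_\ell(N)^2/\max\{N,1\}]\le e^{6D}\lambda$.

For the variance, consider the terms $N(1-j/D)^{N-1}$ of $h_\ell(N)$. The term with $j=0$ has variance $\lambda$. For $j\ge1$,
$$0\le N(1-j/D)^{N-1}\le\sum_{p=0}^{N-1}(1-j/D)^p\le\min\{N,D\},$$
so its second moment is at most $D\lambda$. The triangle inequality for standard deviations gives $\operatorname{Var}h_\ell(N)\le De^{6D}\lambda$.

Since $2t_\ell\le D$, we obtain $\sum_i\mathbb E\|\chi_i\|^2\le2C_0^2De^{6D}m$. Substituting into (A.4) proves the theorem. ∎

### A.7 Proof of Theorem 6.2

Expanding the exponential in (5.2) gives
$$f(w,y)=\sum_{N,N'\ge0}\frac{(-1)^{N'}(uw)^{N+N'}}{N!\,N'!}\,p_N(y).$$
By Lemma 3.2(4), each term with $N+N'\le d$ has the same mean under $\Pi_0$ and $\Pi_1$. The sum of the other terms has modulus at most
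$$\sum_{j>d}\frac{(2uW)^j}{j!}\le\sum_{j>d}\Big(\frac{2euW}j\Big)^j\le\sum_{j>d}2^{-j}=2^{-d}.$$
The two means therefore differ by at most $2^{1-d}$. ∎

### A.8 Proof of Remark 7.1

Let $\lambda=m/n\le1$. In (4.2) keep only $\ell=L$, and replace $h_L$ by
$$h(N)=\frac{\lambda\,\mathbf 1[N\ge t_L]}{\mathbb P[\mathrm{Poisson}(\lambda)\ge t_L]}.$$
The mean of the new objective is $\frac1n\sum_{i,a}\varphi(x_{ai}(R))^{2^L}$. This is at least $\mu(B(R))$ for every $R$, and at most $\varepsilon/100$ for $R=R^*$.

In (A.4) we now have $\mathbb E\|\chi_i\|^2\le C_0^2\,\mathbb E[h(N)^2]\le C_0^2\,e\,t_L!\,\lambda^{2-t_L}$. The expected uniform error is therefore $O\big(\sqrt{n^{t_L-1}/m^{t_L}}\big)$. If $m$ is a large enough multiple of $n^{1-1/t_L}$, the uniform error is at most $\varepsilon/4$ with probability at least $0.9$. The minimizer then satisfies $\mu(B(\hat R))\le\varepsilon$. Capping the number of trajectories at $2m$ costs probability $o(1)$. ∎
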